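# The minimax rate of moment-assisted subsampling for the Cox proportional hazards model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent methods fit the Cox model to $n$ records by combining a small subsample with a few averages over the whole data. Their guarantees of full efficiency need a subsample much larger than $n^{1/2}$. This paper determines what any method of this kind can achieve. A procedure may retrieve $r$ records by adaptive, nonuniform sampling and read $B$ bits of adaptively chosen whole-data moments. When $\log n\ll B\le r/\log n$ and $r$ grows at least as a power of $n$, the minimax rate for the regression parameter is
$$n^{-1/2}+(nr\sqrt B)^{-1/3},$$
and full efficiency is possible if and only if $r^2B/n\to\infty$. Above this threshold, an explicit one-pass estimator is fully efficient, with subsamples that can be far smaller than $n^{1/2}$. Below it, the optimal rate is attained by discarding most of the follow-up period. The upper bounds allow time-dependent covariates and need no smoothness. The lower bounds already hold for one binary covariate in a correctly specified model.

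## 1 Introduction

The partial likelihood (Cox, 1972) compares each failure with all subjects still at risk. This is expensive in large cohorts, especially when covariates change over time. Subsampling reduces the cost by fitting the model to $r$ of the $n$ records. Optimized sampling probabilities (Zhang et al., 2024; Han et al., 2026) lower the variance, but the error remains of order $r^{-1/2}$.

Much more can be gained from averages over the whole data, which take only one pass to compute. Wang, Zeng and Lin (2024) update a subsample estimator with an average of estimated efficient scores. The MCox method of Su and Wang (2025) incorporates an arbitrary vector of whole-data moments, following the parametric method of Su, Wang and Wang (2023). Both Cox estimators can match the whole-data estimator, but both guarantees require $r\gg n^{1/2}$. Su and Wang (2024) meet the same requirement for parametric one-step estimators.

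Su and Wang (2025) identify the best moment function for their estimator. That function depends on the unknown baseline hazard and risk-set means, which must be learned from the subsample. Their result therefore leaves a basic question open: how much subsample and how much moment information does Cox regression need?

We answer this for all procedures that retrieve $r$ records and read $B$ bits of whole-data moments, in any order and over any number of passes. Full efficiency requires $r^2B\gg n$, and this condition suffices. With fewer resources, the best possible error is of order $(nr\sqrt B)^{-1/3}$. The upper and lower bounds match up to constants. Table 1 compares the efficiency guarantees.

**Table 1.** Requirements for full efficiency.

| Method | Whole-data information | Requirement |
|---|---|---|
| Uniform or optimal subsampling | Sampling weights | Fails for $r=o(n)$ |
| One-step and MCox estimators | A fixed number of moments | $r^2\gg n$ |
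| Theorem 1 | $O(K)$ moments, $K\le r$ | $r^2K\gg n$ suffices |
| Any procedure (Theorem 3) | $B\le r/\log n$ bits | $r^2B\gg n$ is necessary |

Several ingredients have precedents. Gopalan et al. (2025) use quantile partitions and debiased sampling to estimate $\Pr(x\ge y)$ when two parties hold the laws of $x$ and $y$. Our first estimator applies these two devices to the Cox score. Iashchinskaia and Gladin (2026) group risk sets to speed up stochastic optimization, without limiting the number of records read. Our lower bound correlates perturbations of two nuisance functions, as in Robins et al. (2009), and uses an information inequality of Hadar et al. (2019).

Two-party lower bounds do not apply directly. All records here have the same law, and the Cox model ties the failures to the risk sets, so an estimator has model restrictions to exploit. The main step of the proof is a family of Cox models whose data can be simulated by two parties, with the sign of the regression parameter encoded only in a weak correlation between their inputs.

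Section 2 defines the procedures, constructs the estimators and states the results. Section 3 discusses their scope. All proofs are in Appendix A.

## 2 Methodology

### 2.1 Model Setup

Let $Z_i=(Y_i,\Delta_i,X_i)$, $i=1,\dots,n$, be independent copies of $Z=(Y,\Delta,X)$. Here $Y\le\tau$ is the follow-up time, $\Delta$ is the failure indicator, and $X$ is a left-continuous covariate path of fixed dimension $p$. The hazard is $\lambda_0(t)e^{\beta_0^\top X(t)}$, and $\Lambda_0(t)=\int_0^t\lambda_0$. Censoring is independent in the usual sense that, with $N(t)=\Delta I(Y\le t)$,
$$M(t)=N(t)-\int_0^t I(Y\ge u)e^{\beta_0^\top X(u)}\,d\Lambda_0(u)$$
is a martingale for the observed history. Put
$$\hat S^{(l)}(t,\beta)=\frac1n\sum_{i=1}^n I(Y_i\ge t)e^{\beta^\top X_i(t)}X_i(t)^{\otimes l},\qquad s^{(l)}(t)=E\hat S^{(l)}(t,\beta_0),$$
and let $\bar X=s^{(1)}/s^{(0)}$ and $V=s^{(2)}/s^{(0)}-\bar X^{\otimes2}$. The efficient score is $\psi(Z)=\int(X-\bar X)\,dM$, with variance $\Sigma_0=\int Vs^{(0)}d\Lambda_0$. The whole-data partial likelihood estimator is $\hat\beta$.

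Fix $C_0\ge100\sqrt p$, and let $\mathcal P$ be the set of these laws that satisfy the following condition.

**Condition 1.** (i) $\|\beta_0\|\le C_0$, and the supremum norm and total variation of $X$ are at most $C_0$. (ii) $C_0^{-1}\le\Lambda_0(\tau)\le C_0$ and $\Pr(Y=\tau)\ge C_0^{-1}$. (iii) The eigenvalues of $V(t)$ are at least $C_0^{-1}$ for all $t\le\tau$.

All $O_P$ and $o_P$ statements are uniform over $\mathcal P$. An estimator $\tilde\beta$ is *fully efficient* if $\tilde\beta-\hat\beta=o_P(n^{-1/2})$.

A procedure is a randomized rule that reaches the data through finitely many adaptively chosen operations of two kinds.

- **Screening.** It names an index $i$ and a measurable set $A$. It retrieves $Z_i$ if $Z_i\in A$, and otherwise learns only that $Z_i\notin A$.
- **Comparison.** It names measurable real functions $h_1,\dots,h_n$ and learns whether $\sum_i h_i(Z_i)\ge0$.

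An *$(r,B)$-procedure* retrieves at most $r$ distinct records and makes at most $B$ comparisons on every data set. Unsuccessful screenings and all computation are free.

Screening with random sets implements Poisson sampling with arbitrary inclusion probabilities. By rejection, it also implements sampling proportional to any bounded weight. Bisection reads a bounded whole-data moment, or a weighted mean, to accuracy $2^{-b}$ with $O(b)$ comparisons. Thus $B$ counts the bits read from moments. Some limit on precision is needed, since one exact real number can encode an entire histogram.

### 2.2 Two Moment-assisted Estimators

**The life-table estimator.** Let $\check\beta$ maximize the partial likelihood of a simple random sample of $r$ records over $\|\beta\|\le C_0+1$. Fix an integer $q\ge2$. Let $G_i(t)$ stack the arrays
$$I(Y_i\ge t)e^{\check\beta^\top X_i(t)}X_i(t)^{\otimes l},\qquad l=0,\dots,q+1,$$
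and put $S=n^{-1}\sum_iG_i$.

The $l$th derivative of $\log\hat S^{(0)}(t,\cdot)$ at $\check\beta$ is a rational function $\Phi_l\{S(t)\}$. Write $\Phi=(\Phi_1,\dots,\Phi_{q+1})$. We multiply $\Phi$ by a fixed smooth cutoff so that it has bounded derivatives. The cutoff equals one at every value that $S(t)$ can take when a fraction at least $1/(2C_0)$ of the records has $Y_i=\tau$.

Let $F$ be the empirical distribution of the failure times, and let $\bar x$ be the mean of $X_i(Y_i)$ over the failures. The score per failure satisfies
$$U(\check\beta+z)=\bar x-\sum_{l=0}^q\frac{T_{l+1}[z^{\otimes l}]}{l!}+O(\|z\|^{q+1}),\qquad T=\int\Phi(S)\,dF.\tag{1}$$
The quantity $T$ is not a sample moment. To approximate it, make three independent sets of draws with replacement:

1. $r$ paths $G_i$, with average $\tilde S$;
2. $r$ times from $F$, with empirical distribution $\tilde F$;
3. $K$ further times from $F$, which together with the left end $t_0$ of the time interval form a grid.

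Let $\underline t$ be the last grid point not exceeding $t$. With $H=\Phi(S)-\Phi(\tilde S)$ and $L=\Phi'(\tilde S)(S-\tilde S)$, define
$$\tilde T=\int\Phi\{\tilde S(t)\}\,dF(t)+\int H(\underline t)\,dF(t)+\int\{L(t)-L(\underline t)\}\,d\tilde F(t).\tag{2}$$
The second term corrects the subsample risk sets at the grid points. The third corrects them, to first order, between grid points.

Formula (2) needs a life table, consisting of $S$ at the grid points and the failure counts between them. It also needs the averages $\int\Phi(\tilde S)dF$ and $\int\Phi'(\tilde S)S\,d\tilde F$. These are $O(K)$ whole-data moments, and one pass computes them together with $\bar x$.

Starting from $z_0=0$, put
$$z_{j+1}=\tilde T_2^{-1}\Big\{\bar x-\tilde T_1-\sum_{l=2}^q\tilde T_{l+1}[z_j^{\otimes l}]/l!\Big\}.\tag{3}$$
The life-table estimator takes $q=2$ and is $\tilde\beta_{\rm LT}=\check\beta+z_2$.

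**The window estimator.** When $r^2K\le n$, we use only a fraction of about $1/m$ of the failures, where $m=\lceil\{n/(r^2K)\}^{1/3}\rceil$.

The first half of the data supplies $\check\beta$ and a window $J=[t^-,t^+]$. Here $t^+$ is the time of the first failed record, in index order, among records $m+1,\dots,\lfloor n/2\rfloor$. The point $t^-$ is the largest failure time not exceeding $t^+$ among records $1,\dots,m$, or zero if there is none. It is found by scanning these records and retrieving only those that improve the current value.

Now compute $S$ from the second half, and let $F$ and $\bar x$ refer to its failures in $J$. Then (1) expands the score restricted to $J$. Let $w_i$ be $1/m$ plus the total variation of $I(Y_i\ge t)(1,X_i(t))$ on $J$, and let $\bar w$ be its mean over the second half. Define
$$G_i^*(t)=\frac{G_i(t)-G_i(t^-)}{w_i},\qquad \Phi^*(x)=\frac{\Phi\{S(t^-)+\bar wx\}-\Phi\{S(t^-)\}}{\bar w}.$$
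A path $G_i^*$ drawn with probability proportional to $w_i$ has mean $S^*=\{S-S(t^-)\}/\bar w$. Hence
$$T=\Phi\{S(t^-)\}+\bar w\int\Phi^*(S^*)\,dF.\tag{4}$$
Approximate this integral by (2), using $\Phi^*$ and the weighted draws, and then apply (3). The window estimator is $\tilde\beta_{\rm W}=\check\beta+z_q$.

### 2.3 Asymptotic Properties

The budgets may depend on $n$. In Theorems 1 and 2, the moments may be exact or read by comparisons as in Lemma 3. In the latter case, both estimators are $(5r,\,C(K+\log n))$-procedures for a constant $C$. They return zero if a step is undefined or a budget would be exceeded.

**Theorem 1.** *If $K\to\infty$ and $K\le r\le n$, then*
$$\tilde\beta_{\rm LT}-\hat\beta=O_P\{1/(r\sqrt K)\}.$$

The estimator is therefore fully efficient when $r^2K/n\to\infty$. Its asymptotic variance is then estimated by $(\tilde T_2\sum_i\Delta_i)^{-1}$. For example, any $r=K\gg n^{1/3}$ suffices.

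**Theorem 2.** *Suppose $K\to\infty$, $K\le r$, $r^2K\le n$, and $r\ge n^{1/q}$ for a fixed integer $q$. Then*
$$\tilde\beta_{\rm W}-\beta_0=O_P\{(nr\sqrt K)^{-1/3}\}.$$

The next theorem gives matching lower bounds.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $1\le B\le r/\log n$, and let $\tilde\beta$ be the output of any $(r,B)$-procedure.*

*(i) If $r^2B\le n$, then for all large $n$,*
$$\sup_{P\in\mathcal P}{\Pr}_P\big\{\|\tilde\beta-\beta_0\|\ge c(nr\sqrt B)^{-1/3}\big\}\ge1/3.$$

*(ii) If $r^2B\ge n$ and $r^3B=o(n^2)$, then for all large $n$,*
$$\sup_{P\in\mathcal P}{\Pr}_P\big\{\|\tilde\beta-\hat\beta\|\ge c/(r\sqrt B)\big\}\ge1/3.$$

*Both bounds hold within the laws that have time-independent binary covariates and a uniformly bounded baseline hazard.*

Together these give the main result.

**Theorem 4.** *Suppose $n^{1/q}\le r\le n$ for some fixed $q$, $B/\log n\to\infty$, and $B\le r/\log n$. Put*
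$$R_n=n^{-1/2}+(nr\sqrt B)^{-1/3}.$$

*(i) Some $(r,B)$-procedure satisfies $\tilde\beta-\beta_0=O_P(R_n)$. For a constant $c>0$ and all large $n$, every $(r,B)$-procedure satisfies $\sup_{\mathcal P}\Pr(\|\tilde\beta-\beta_0\|\ge cR_n)\ge1/3$.*

*(ii) A fully efficient $(r,B)$-procedure exists if and only if $r^2B/n\to\infty$.*

### 2.4 Connection with the One-step and MCox Estimators

A fixed number of moments, each read to polynomial accuracy, corresponds to $B=O(\log n)$. By Theorem 3, no such method is fully efficient when $r^2\log n=O(n)$, whatever its moment functions and sampling probabilities. The condition $r\gg n^{1/2}$ is thus optimal for these methods up to a factor $(\log n)^{1/2}$.

This agrees with Su and Wang (2025). For their optimal moment, the matrix in their Condition 3(ii) equals $(r/n)\Sigma_0$, so that condition becomes $r^2/n\to\infty$. Theorem 1 passes this barrier by letting the number of moments grow.

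Apart from the pilot fit, $\tilde\beta_{\rm LT}$ takes $O(n\log r)$ time for time-independent covariates, using cumulative sums and binary search. For time-dependent covariates it takes $O(nr)$ time. The one-step estimator also incurs a cost of order $nr$ (Su and Wang, 2025, Table 1), but with $r\gg n^{1/2}$ in place of $r\gg n^{1/3}$.

## 3 Concluding Remark

The accuracy of moment-assisted Cox regression depends on its two resources through the single quantity $r^2B$. Halving the subsample costs a fourfold increase in moment information. Adaptive sampling and repeated passes cannot lower the efficiency threshold.

The lower bounds concern access to the data rather than running time, so they do not restrict fast methods that handle many individual records jointly. They are uniform over unspecified hazards and censoring laws, and smoothness assumptions may reduce the requirements. For $r/\log n<B\le r$, Theorem 3 applies with $r$ replaced by $\lceil B\log n\rceil$, which determines the minimax rate only within a factor $(\log n)^{1/3}$. Finite-sample performance is not studied here.

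## Appendix A. Proofs of Theorems 1–4

The letters $c$ and $C$ denote positive constants, and $P_nh=n^{-1}\sum_ih(Z_i)$. The lower bound uses three published results.

**(F1)** (Hadar et al., 2019, Theorems 4 and 5 and inequality (10).) Two parties observe $\xi,\xi'\in\mathbb R^K$, whose coordinate pairs are independent standard normal pairs with correlation $\varrho$. They exchange messages interactively, with private randomness. If $\mathbb Q_\varrho$ is the law of the transcript $\Pi$, then
$$\mathrm{KL}(\mathbb Q_\varrho\|\mathbb Q_0)\le\varrho^2\,\mathsf I(\Pi;\xi,\xi'),$$
where the mutual information $\mathsf I$ is computed at correlation $\varrho$.

**(F2)** (Strassen, 1965.) If integrable variables $A,A'$ have equal means and $E(A-x)_+\le E(A'-x)_+$ for all $x$, they can be coupled so that $E(A'\mid A)=A$.

**(F3)** (Brascamp and Lieb, 1976.) If a density $f$ on an interval satisfies $(\log f)''\le-c$, then $\mathrm{var}_f(h)\le c^{-1}\sup|h'|^2$.

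We begin with five lemmas.

**Lemma 1.** *For $l\le2$, $\sup_t\|\hat S^{(l)}(t,\beta_0)-s^{(l)}(t)\|=O_P(n^{-1/2})$. Moreover, $\hat\beta-\beta_0=\Sigma_0^{-1}P_n\psi+O_P(n^{-1})$.*

*Proof.* This is the argument of Andersen and Gill (1982), with rates. Each coordinate of a summand of $\hat S^{(l)}$ is a difference of two bounded increasing functions of $t$. An increasing process gives a totally ordered, hence VC-subgraph, class. Theorem 2.14.1 of van der Vaart and Wellner (1996) gives the first claim.

Let $\hat X=\hat S^{(1)}/\hat S^{(0)}$ at $\beta_0$, with $0/0=0$. Since $\hat X$ is bounded and $s^{(0)}\ge c$, we have $E\|\hat X(t)-\bar X(t)\|^2\le C/n$. The score at $\beta_0$, divided by $n$, is
$$P_n\psi-n^{-1}\sum_i\int(\hat X-\bar X)\,dM_i.$$
By the martingale isometry, the last term has second moment at most $C/n^2$.

The observed information at $\beta_0$, divided by $n$, is $\Sigma_0+O_P(n^{-1/2})$, and $\Sigma_0\succeq cI$. The normalized log partial likelihood is concave with bounded third derivatives. Taylor expansion gives the second claim. ∎

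**Lemma 2.** *Let $\nu$ be a nondecreasing function with values in $[0,C]$. If $t$ and the $K$ random grid points are independent with a common law, then $E\{\nu(t)-\nu(\underline t)\}\le C/(K+1)$.*

*Proof.* Let each of the $K+1$ points play the role of $t$ in turn. The resulting increments have equal expectations. They lie over nonoverlapping intervals, and tied points contribute zero, so their sum is at most $C$. ∎

**Lemma 3.** *Let $F$ be any distribution on an interval. Let $G$ be a random path with mean $S$, whose supremum norm and total variation are at most $C$. Suppose $\Phi(0)$ and the first three derivatives of $\Phi$ are bounded by $C$, and $K\le r$. Then (2) satisfies*
$$E\|\tilde T-T\|\le C'/(r\sqrt K).$$
*The same bound holds for a rounded version of (2) which, with probability $1-O(1/K)$, uses at most $C'(K+\log r)$ comparisons of moments with thresholds.*

*Proof.* Put $D=S-\tilde S$ and $Q=H-L$. Let $\nu(t)$ be the expected variation of $G$ on $[t_0,t]$. The process $D$ is bounded, and $E\|D(t)\|^2\le C/r$.

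Regard $H=\Phi(S)-\Phi(S-D)$ and $L=\Phi'(S-D)D$ as functions of $(S,D)$. Their derivatives are $O(\|D\|)$ in $S$ and $O(1)$ in $D$. The corresponding derivatives of $Q$ are $O(\|D\|^2)$ and $O(\|D\|)$. For fixed $s\le t$, we have $E\|G(t)-G(s)\|^2\le C\{\nu(t)-\nu(s)\}$. Therefore
$$E\|f(t)-f(s)\|^2\le\frac Cr\{\nu(t)-\nu(s)\}\qquad(f=D,H,L),\tag{5}$$
and, by the Cauchy–Schwarz inequality,
$$E\|Q(t)-Q(s)\|\le\frac Cr\{\nu(t)-\nu(s)\}^{1/2}.\tag{6}$$
Direct subtraction gives
$$T-\tilde T=\int\{Q(t)-Q(\underline t)\}\,dF+\int\{L(t)-L(\underline t)\}\,d(F-\tilde F).$$
By (6), Jensen's inequality and Lemma 2, the first term has expected norm at most $C/(r\sqrt K)$. Given $\tilde S$ and the grid, the second term is a centered average of $r$ independent variables. By (5) and Lemma 2, its second moment is at most $C/(r^2K)$. This proves the first claim.

*Rounding.* Let $t_0<\dots<t_{K'}$ be the distinct grid points, and use the subscript $k$ for evaluation at $t_k$. Let $F_k$ and $\tilde F_k$ be the masses of $\{\underline t=t_k\}$. Put $A_k=\sum_{j\ge k}(F_j-\tilde F_j)$, so that $A_0=A_{K'+1}=0$. Then
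$$\tilde T=\int\Phi(\tilde S)\,dF+\int L\,d\tilde F+\sum_kQ_k\tilde F_k+\sum_kH_k(A_k-A_{k+1}).$$
Read the two integrals to accuracy $r^{-2}$ by bisection. With $h=(rK)^{-1/2}$, replace each $A_k$ and each coordinate of $D_k$, say $x$, by $h\lfloor x/h+u\rfloor$, using independent uniform variables $u\in(0,1)$. Mark the rounded quantities by $\circ$. Given the draws, the rounding errors are independent, centered and bounded by $h$.

The third term changes by at most $C\sum_k\tilde F_k(\|D_k\|+h)h$, whose mean is $O(h/\sqrt r)$. By summation by parts, the fourth changes by
$$\sum_{k\ge1}(H_k-H_{k-1})(A_k^\circ-A_k)+\sum_k(H_k^\circ-H_k)(A_k^\circ-A_{k+1}^\circ).$$
By (5), the first sum has second moment $O(h^2/r)$. For the second sum, use
$$H_k^\circ-H_k=\Phi'(S_k)(D_k^\circ-D_k)+O(h^2),\qquad E\sum_k(A_k^\circ-A_{k+1}^\circ)^2\le C(r^{-1}+Kh^2)\le C/r.$$
Its linear part has second moment $O(h^2/r)$. Its remainder has expected norm $O(h^2\sqrt{K/r})=O(h/\sqrt r)$. Since $h/\sqrt r=1/(r\sqrt K)$, the error bound is preserved.

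*Counting comparisons.* Find the rounded values at $k=0$ by bisection. Find each later value by moving in steps of $h$ from the preceding one. This takes $O(K+\log r+\Xi/h)$ comparisons, where
$$\Xi=\sum_k\|D_k-D_{k-1}\|+\sum_k|F_k-\tilde F_k|.$$
Given the grid, (5) and the Cauchy–Schwarz inequality give $E\Xi\le C\sqrt{K/r}=CKh$. Changing one draw changes $\Xi$ by $O(1/r)$, so the Efron–Stein inequality gives $\mathrm{var}\,\Xi\le C/r=CKh^2$. Chebyshev's inequality completes the proof. ∎

**Lemma 4.** *Suppose $z^*=O_P(r^{-1/2})$, and $\tilde T$ and $\tilde T_2^{-1}$ are $O_P(1)$. If $\|U(\check\beta+z^*)\|+\|\tilde T-T\|=O_P(e_n)$ with $e_n=O(r^{-1/2})$, then $z_q-z^*=O_P(e_n+r^{-(q+1)/2})$.*

*Proof.* Write (3) as $z_{j+1}=\Gamma(z_j)$. By (1), $\Gamma(z^*)-z^*=O_P(e_n+r^{-(q+1)/2})$. The polynomial $\Gamma$ has no linear term, so its derivative is $O_P(r^{-1/2})$ on balls of radius $O_P(r^{-1/2})$. Induction gives $z_j-z^*=O_P(e_n+r^{-(j+1)/2})$ for $j\le q$. ∎

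The last lemma produces a weakly dependent pair exactly from a Gaussian pair. It is a one-dimensional relative of the convex-order comparison of sub-Gaussian and Gaussian vectors (van Handel, 2025).

**Lemma 5.** *Let $\varphi$ be a density on $\mathbb R$ with $-3/2\le(\log\varphi)''\le-1/2$, and let $|d(\pm1)|\le2\theta$. There is an absolute constant $C_1$ such that the following holds when $\rho=C_1\theta\le1/2$. One can generate $a$ from $\xi$, by a kernel not depending on $\sigma\in\{\pm1\}$, so that if $(\xi,\xi')$ is a standard normal pair with correlation $\sigma\rho$, then $a$ and $b=\mathrm{sgn}\,\xi'$ have joint density $\varphi\{a-d(\sigma b)\}/2$.*

*Proof.* Put $\varphi_\pm(a)=\varphi\{a-d(\pm1)\}$ and $\bar\varphi=(\varphi_++\varphi_-)/2$. Then $\varphi_\pm=\bar\varphi(1\pm\chi)$, where $\chi=\tanh\ell$ and $\ell=\frac12\log(\varphi_+/\varphi_-)$. Under $\bar\varphi$, the variable $\chi$ has mean zero.

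Let $u^*$ be the mode of $\varphi$. The curvature bounds give $\varphi(u)\le Ce^{-(u-u^*)^2/4}$ and $|\ell(a)|\le3\theta(|a-u^*|+2\theta)$. Hence, under $\bar\varphi$,
$$\Pr\{|\chi|>\tanh(\theta z)\}\le Ce^{-cz^2}\quad(z\ge0),\qquad E|\chi|\le C\theta.$$

Let $\Psi(\xi)=E(\mathrm{sgn}\,\xi'\mid\xi)$ at correlation $\rho$. This function is odd and strictly increasing. It satisfies $\Psi(x)\ge\tanh(\rho x/2)$ for $x\ge0$, because the standard normal distribution function dominates the logistic one on $[0,\infty)$. Thus
$$\Pr\{\Psi>\tanh(\theta z)\}\ge\Pr(\xi>2z/C_1).$$
There is an absolute $z_0$ such that, for all large $C_1$, this exceeds $Ce^{-cz^2}$ whenever $z\ge z_0$. Integrating the tails gives
$$E(\pm\chi-x)_+\le E(\Psi-x)_+\tag{7}$$
for $x\ge\tanh(\theta z_0)$. For smaller $x\ge0$, the left side is at most $C\theta$ and the right side is at least $\Pr(\xi>1)(C_1/3-z_0)\theta$. So (7) holds for all $x\ge0$ if $C_1$ is large. It extends to $x<0$ because both means vanish and $\Psi$ is symmetric.

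By (F2), couple $\chi$ with $\xi$ so that $E\{\Psi(\xi)\mid\chi\}=\chi$. Draw $a$ from its conditional law given $\chi$ under $\bar\varphi$. At correlation $\sigma\rho$, the variable $a$ has density $\bar\varphi$ and $E(b\mid a)=\sigma\chi(a)$. This is the required law. ∎

### Proof of Theorem 1

With probability tending to one, the data contain a failure and the cutoff equals one along $S$. Apply Lemma 3 conditionally on the data and $\check\beta$. It gives $\tilde T-T=O_P\{1/(r\sqrt K)\}$ and the stated number of comparisons. Read $\bar x$ to accuracy $n^{-2}$ and absorb its error into $\tilde T_1$.

By Lemma 1, $z^*=\hat\beta-\check\beta=O_P(r^{-1/2})$ and $\sup_t\|\Phi_2\{S(t)\}-V(t)\|=o_P(1)$. Condition 1(iii) then gives $\tilde T_2^{-1}=O_P(1)$. Since $U(\hat\beta)=0$ and $r^{-3/2}\le1/(r\sqrt K)$, Lemma 4 proves the theorem. ∎

### Proof of Theorem 2

Finding $J$ retrieves at most $2+\log m$ records on average, because the $j$th scanned record improves the current value with probability at most $1/j$. It therefore retrieves at most $r$ records with probability tending to one.

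The number $m'$ of failures among the first $m$ records is binomial with success probability at least $c$. Hence $E\{1/(m'+1)\}\le C/m$. Apply Lemma 2 to these failure times and $t^+$, with $\nu$ the expected variation of $I(Y\ge t)(1,X(t))$. Since the second half is independent of $J$, this gives $\bar w=O_P(1/m)$.

Let $\ell_J=\Pr(\Delta=1,Y\in J\mid J)$. The event $\ell_J\le x/m$ requires either that the failure mass to the left of $t^+$ is at most $x/m$, or that one of the $m$ records fails in an interval of failure mass $x/m$ ending at $t^+$. The failure law is continuous, so this has probability at most $Cx$. Thus $1/\ell_J=O_P(m)$.

Given the first half, the number of second-half failures in $J$ is binomial with mean $\lceil n/2\rceil\ell_J$. Their total score at $\beta_0$ is $\sum_i\int_J(X_i-\hat X)dM_i$, with $\hat X$ computed from the second half. Its second moment is at most $Cn\ell_J$. Therefore $U(\beta_0)=O_P(\sqrt{m/n})$.

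The paths $G_i^*$ have bounded supremum norm and variation on $J$. Also $\Phi^*(0)=0$, and the first three derivatives of $\Phi^*$ are bounded. Lemma 3 and (4) give
$$\tilde T-T=O_P\{1/(mr\sqrt K)\}.$$
Reading $S(t^-)$, $\bar w$ and $\bar x$ to accuracy $n^{-2}$ costs $O(\log n)$ comparisons and adds an error $O(n^{-2})$. As before, $\tilde T_2^{-1}=O_P(1)$. Lemma 4 with $z^*=\beta_0-\check\beta$ yields
$$\tilde\beta_{\rm W}-\beta_0=O_P\Big(\sqrt{m/n}+\frac1{mr\sqrt K}+r^{-(q+1)/2}\Big).$$
The first two terms are of order $(nr\sqrt K)^{-1/3}$. The third is at most $n^{-1/2}\le(nr\sqrt K)^{-1/3}$. ∎

### Proof of Theorem 3

We take $p=1$. For larger $p$, append independent uniform signs with zero coefficients and include them in the public information of Step 2. The matrix $\Sigma_0$ is then diagonal, and the argument applies to the first coordinate.

Let $m$ be a positive integer such that
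$$m^3\ge n/(r^2B),\qquad r^3Bm^2=o(n^2),\qquad rm\log n=o(n).\tag{8}$$
For a small absolute constant $c_0$, put
$$K=mB,\quad\eta=c_0\sqrt{B/r},\quad\theta=c_0/\sqrt B,\quad\gamma=\eta/K,\quad\epsilon=\tanh\gamma,\quad\delta=\theta\eta\gamma=\frac{c_0^3}{mr\sqrt B}.$$
We construct random Cox laws with $\beta_0=\sigma\delta$, where $\sigma$ is a uniform sign, and prove the following.

**Claim.** *For large $n$, no $(r,2B)$-procedure guesses $\sigma$ with probability above $0.6$.*

The constants $C$ in Steps 1–5 do not depend on $c_0$.

**Step 1: the Cox laws.** Rescale time so that $\tau=2K+1$, and put $\omega=1/(6K)$. For each $k\le K$, give $Y$ mass $\omega$ uniformly on the open cell $(2k-1,2k)$ and mass $\omega$ at each of its endpoints. The remaining mass $1/2$ is at $\tau$. Write $s(t)=\Pr(Y\ge t)$.

Draw independent uniform signs $b_k$ and standard normal variables $u_k$. Set
$$a_k=u_k+d(\sigma b_k),\qquad d(\pm1)=\frac1\eta\log\frac{\tanh\gamma}{\tanh(\gamma\pm\delta)}.$$
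Since $0<(\log\tanh x)'\le1/x$, we have $|d(\pm1)|\le2\theta$. Let $\mathcal E$ be the event that all $|\eta u_k|$ and $|\eta a_k|$ are at most $1/20$. Because $\eta^2\le c_0^2/\log n$ and $K\le n$, we have $\Pr(\mathcal E)\to1$.

On $\mathcal E$, define a time-independent covariate $X\in\{\pm1\}$ by $E(X\mid Y=\tau)=0$ and
$$E(X\mid Y=y)=\epsilon b_k\times\begin{cases}-\Pr(Y>2k-1)/\omega,&y=2k-1,\\ 1,&2k-1<y<2k,\\ \Pr(Y\ge2k)/\omega,&y=2k.\end{cases}$$
These means are at most $6\eta$ in absolute value, and the three contributions to $EX$ cancel for each $k$. Hence $E\{XI(Y\ge t)\}=\epsilon b_ks(t)$ on $(2k-1,2k]$, and it vanishes outside these intervals.

Records at the atoms are censored. In cell $k$, set
$$\Pr(\Delta=1\mid Y,X)=\pi_ke^{\sigma\delta X},\qquad\pi_k=\frac{e^{\eta a_k}\cosh\gamma}{2\cosh(\gamma+\sigma b_k\delta)}.$$
In that cell, group $x$ has exit density $\omega(1+\epsilon b_kx)/2$ and at-risk probability $s(t)(1+\epsilon b_kx)/2$. Its failure hazard is therefore $\omega\pi_ke^{\sigma\delta x}/s(t)$.

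This is a Cox law with $\beta_0=\sigma\delta$, whose baseline hazard is $\omega\pi_k/s(t)$ on cell $k$ and zero elsewhere. It is generated by conditionally independent failure and censoring times with the corresponding cause-specific hazards. Condition 1 holds, and the baseline hazard stays bounded on the original time scale.

Given that $Y$ is in cell $k$, we have $E\Delta=e^{\eta a_k}/2$. The choice of $d$ gives
$$E(b_kX\Delta)=\tfrac12e^{\eta a_k}\tanh(\gamma+\sigma b_k\delta)=\tfrac12\epsilon e^{\eta u_k}.$$
With $\Delta'=2\Delta-1$, the conditional density of $(X,\Delta')$ relative to the uniform law is thus
$$1+(e^{\eta a_k}-1)\Delta'+\epsilon b_kX+\epsilon(e^{\eta u_k}-1)b_kX\Delta'.\tag{9}$$

**Step 2: dividing the data between two parties.** Density (9) is an equal mixture of three types.

1. $X$ is uniform, and independently $\Delta'$ has mean $3(e^{\eta a_k}-1)$.
2. $\Delta'$ is uniform, and independently $X$ has mean $3\epsilon b_k$.
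3. $\Delta'$ is uniform and $X=b_k\Delta'\zeta$, where the independent sign $\zeta$ has mean $f(u_k)=3\epsilon g(\eta u_k)$.

Here $g$ is a fixed smooth function with compact support, $|g|\le1/10$, and $g(x)=e^x-1$ for $|x|\le1/20$. These rules also define the data outside $\mathcal E$, with the type 1 mean set to zero when $|\eta a_k|>1/20$. Records at cell endpoints count as type 2, with the means from Step 1.

Let $N_k$ be the number of type 3 records in cell $k$, and let $W_k$ be the sum of their signs $\zeta$. The *public information* consists of:

- all times and types, and the complete records with $Y=\tau$;
- $X$ for type 1, and $\Delta$ for types 2 and 3;
- all $W_k$, and the random seed of the procedure.

It is independent of $(\sigma,b)$. Given it, the $u_k$ are independent with posterior densities $\varphi_k$, and they remain independent of $(\sigma,b)$.

Every other record now has one *private sign*. Alice, who knows $a$, can generate those of type 1. Bob, who knows $b$, can generate those of types 2 and 3. He does not need $u$, because given $W_k$ the signs $\zeta$ form a uniformly random arrangement with that sum.

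By (8) and the Chernoff and Hoeffding inequalities, with probability tending to one,
$$n/(36K)\le N_k\le n/K,\qquad|W_k|\le N_k\epsilon+2\sqrt{N_k\log n}\qquad\text{for all }k.\tag{10}$$
Fix public information satisfying (10). The log likelihood of $u_k$ has derivative $f'(W_k-N_kf)/(1-f^2)$. Its second derivative is therefore bounded in absolute value by
$$C\epsilon\eta^2(N_k\epsilon+\sqrt{N_k\log n})\le Cc_0^3.$$
Here we used $N_k\epsilon^2\eta^2\le n\eta^4/K^3\le c_0^4$ and $\eta^2\log n\le c_0^2$. For small $c_0$, every $\varphi_k$ satisfies the assumption of Lemma 5.

Give Alice and Bob Gaussian vectors $\xi,\xi'$ as in (F1). Let them generate $(a_k,b_k)$ by Lemma 5 and then generate their private signs. At correlation $\sigma\rho$, where $\rho=C_1\theta$, the result has exactly the conditional law of the data given $\sigma$ and the public information. At correlation zero, the two parties' variables are independent.

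**Step 3: simulating the procedure.** Alice first announces whether $\max_k|\eta a_k|\le1/20$. If not, they abort.

To answer a screening, they do nothing if the record is already known or if neither value of its private sign would put it in the named set. Otherwise its holder announces the sign. We call this a *read*. At least one of the two outcomes of a read retrieves a new record.

A comparison asks whether a number $x_A$ known to Alice is at least a number $x_B$ known to Bob. Let $x$ be a median of $x_A$ given the current transcript, computed at correlation zero. In one *round*, each party says whether its number is below, equal to or above $x$. They repeat until the comparison is resolved.

A round fails to resolve it only if both numbers lie strictly on the same side of $x$. At correlation zero, the numbers are independent given the transcript, since its likelihood factors between the parties. A round then fails with probability at most $1/2$, so the expected total number of rounds is at most $4B$.

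Abort if more than $B'=400B$ rounds or more than $r'=C_2r$ reads are needed, where the integer $C_2$ is chosen below. At correlation zero, the first event has probability at most $0.01$.

**Step 4: the reads.** Apart from the initial abort, a transcript $\Pi$ is a pair $(y,z)$. The vector $y$ lists the outcomes of the rounds, padded to length $B'$, and has at most $9^{B'}$ values. The vector $z$ lists the signs read, padded with fair coins to length $r'$.

For fixed $y$, the values $z_1,\dots,z_{j-1}$ determine which sign is read next. Let $\mu_j$ be the mean of that sign given $(a,b)$ and the values of the earlier signs, without conditioning on the rounds. Put $\mu_j=0$ if there is no such read. The transcript can equal $(y,z)$ only if the named signs take the values $z$. Hence
$$\Pr\{\Pi=(y,z)\mid a,b\}\le P_y(z\mid a,b):=\prod_{j=1}^{r'}\frac{1+z_j\mu_j}2.\tag{11}$$
For type 1, $\mu_j=3(e^{\eta a_k}-1)$. For type 2, $|\mu_j|\le6\eta$. For type 3, (8) and (10) give, for large $n$,
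$$|\mu_j|\le\frac{|W_k|+r'}{N_k-r'}\le2\eta.$$
In all cases $|\mu_j|\le1/2$. Under $P_y$, each read therefore retrieves a record with conditional probability at least $1/4$. Markov's inequality for $2^{-\text{(number of retrievals)}}$ shows that $r'$ reads yield at most $r$ retrievals with probability at most $2^r(7/8)^{r'}$.

Summing (11) over $y$, the probability of exceeding the limit on reads is at most $9^{B'}2^r(7/8)^{r'}$. Since $B\le r$, an absolute $C_2$ makes this at most $0.01$.

**Step 5: the information in the transcript.** Let $\varpi$ be the law of $(a,b)$ at correlation $\sigma\rho$, restricted to $\max_k|\eta a_k|\le1/20$. Given $y$ and $z_1,\dots,z_{j-1}$, define the probability measure
$$d\varpi_j\propto\prod_{i<j}(1+z_i\mu_i)^2\,d\varpi,$$
and let $\bar\mu_j$ be the mean of $\mu_j$ under it. We show that
$$\mathrm{var}_{\varpi_j}(\mu_j)\le C\eta^2.\tag{12}$$
For types 2 and 3, this follows from Step 4. For type 1, note that $\varpi_j$ is a product over cells. The density of $a_k$ on its interval is proportional to
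$$\big[c_+\varphi_k\{a-d(1)\}+c_-\varphi_k\{a-d(-1)\}\big](3e^{\eta a}-2)^{2n_+}(4-3e^{\eta a})^{2n_-},$$
for some $c_\pm>0$ and counts $n_\pm$. The last two factors are log-concave. The logarithmic derivatives of the two terms in brackets differ by at most $6\theta$. So the logarithm of the bracket has second derivative at most $-1/2+9\theta^2\le-1/4$. Now (F3) gives (12).

Put $Q_y(z)=\prod_j(1+z_j\bar\mu_j)/2$, which is a probability mass function. For each $j$,
$$\sum_{z_j=\pm1}\frac{E_{\varpi_j}(1+z_j\mu_j)^2}{2(1+z_j\bar\mu_j)}=1+\frac{\mathrm{var}_{\varpi_j}(\mu_j)}{1-\bar\mu_j^2}\le1+C\eta^2.$$
Summing over $z_{r'},\dots,z_1$ in turn gives
$$\sum_z\int\frac{P_y(z\mid a,b)^2}{Q_y(z)}\,d\varpi\le(1+C\eta^2)^{r'}.$$
Let $Q$ give mass $1/2$ to the initial abort and mass $9^{-B'}Q_y(z)/2$ to $(y,z)$. Data processing, Jensen's inequality and (11) yield
$$\mathsf I(\Pi;\xi,\xi')\le\mathsf I(\Pi;a,b)\le E\log\frac{\Pr(\Pi\mid a,b)}{Q(\Pi)}\le\log\{2+2\cdot81^{B'}(1+C\eta^2)^{r'}\}\le CB.$$
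By (F1), $\mathrm{KL}(\mathbb Q_{\pm\rho}\|\mathbb Q_0)\le C\rho^2B\le Cc_0^2$. By Pinsker's inequality, we can fix $c_0$ so that both total variation distances are at most $0.05$.

At correlation zero, the transcript does not depend on $\sigma$. After averaging over the public information, the probability of aborting is at most $0.02+o(1)$. The procedure therefore guesses $\sigma$ with probability at most $0.5+0.02+0.05+o(1)$. This proves the Claim.

**Step 6: part (i).** Take $m=\lceil\{n/(r^2B)\}^{1/3}\rceil$. Then $rm\le2\sqrt{n/B}$ and $r^3Bm^2\le4n^{3/2}$, so (8) holds. Also
$$\delta\ge\tfrac12c_0^3(nr\sqrt B)^{-1/3}.$$
If $|\tilde\beta-\sigma\delta|<\delta$, the sign of $\tilde\beta$ equals $\sigma$. By the Claim, $|\tilde\beta-\sigma\delta|\ge\delta$ with average probability at least $0.4$. Since $\Pr(\mathcal E)\to1$, this probability is at least $1/3$ for some law in $\mathcal P$.

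**Step 7: part (ii).** Take $m$ to be a large constant. The assumptions imply (8). Put $\pi^0=e^{\eta^2/2}/2$ and $\Sigma^0=K\omega\pi^0$. Let $\Lambda^0$ be the baseline cumulative hazard with every $\pi_k$ replaced by $\pi^0$. The moment function
$$h^0(Z)=X\{\Delta-\Lambda^0(Y)\}/\Sigma^0$$
is known to the procedure. On $\mathcal E$, Step 1 shows that its mean under the drawn law $P$ is
$$Ph^0=\frac\epsilon K\sum_kb_k(e^{\eta u_k-\eta^2/2}-1).$$
The right side is centered, with variance at most $2\epsilon^2\eta^2/K\le2\delta^2/(c_0^2m)$. Fix $m$ so that its absolute value exceeds $\delta/4$ with probability at most $0.01$.

On $\mathcal E$, we have $|\bar X|+|\beta_0|=O(r^{-1/2})$. Both $\pi_k$ and $e^{\eta a_k}/2$ equal $e^{\eta u_k}/2+O(r^{-1/2})$. Kolmogorov's inequality and $\eta/\sqrt K=O(r^{-1/2})$ then give
$$\sup_t|\Lambda_0(t)-\Lambda^0(t)|+|\Sigma_0-\Sigma^0|=O_P(r^{-1/2}),$$
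where the probability includes the draw of $P$. Hence $\sup|\psi/\Sigma_0-h^0|=O_P(r^{-1/2})$. Lemma 1 and Chebyshev's inequality, applied conditionally on $P$, give
$$\hat\beta-P_nh^0=\sigma\delta-Ph^0+O_P\{(nr)^{-1/2}+n^{-1}\}.$$
The remainder is $o_P(\delta)$, because $(rB)^2\le r^3B=o(n^2)$. So $\hat\beta-P_nh^0$ lies within $\delta/2$ of $\sigma\delta$ with probability at least $0.99-o(1)$.

If also $|\tilde\beta-\hat\beta|<\delta/2$, one further comparison, of $P_nh^0$ with $\tilde\beta$, reveals $\sigma$. By the Claim, $|\tilde\beta-\hat\beta|\ge\delta/2$ with average probability at least $0.39-o(1)$. Since $\delta$ is a constant multiple of $1/(r\sqrt B)$, part (ii) follows. ∎

### Proof of Theorem 4

For the upper bounds, replace $r$ by $\lfloor r/5\rfloor$ and take $K=\lfloor cB\rfloor$ with $c$ small. Both budgets are then respected for large $n$. Use Theorem 2 when $r^2B\le n$, and Theorem 1 with Lemma 1 otherwise. This gives the rate $R_n$, and full efficiency when $r^2B/n\to\infty$.

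When $r^2B\le n$, the lower bound in (i) is Theorem 3(i). Otherwise $R_n\le2n^{-1/2}$. Take uniform binary covariates, $\lambda_0=1/(10\tau)$, censoring at $\tau$, first coefficient $\pm cn^{-1/2}$, and all other coefficients zero. The two laws of the whole data have divergence $O(c^2)$, and the two-point method gives the bound.

Finally, suppose $r^2B=O(n)$ along a subsequence. Enlarge the record budget to $r_1=\max\{r,\lceil\sqrt{n/B}\rceil\}$. Then $n\le r_1^2B=O(n)$ and $r_1^3B=o(n^2)$. By Theorem 3(ii), for some law in $\mathcal P$, we have $\|\tilde\beta-\hat\beta\|\ge cn^{-1/2}$ with probability at least $1/3$. Full efficiency is therefore impossible. ∎
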